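# The Fastest Order of Gossip Exchanges on Grids: Exact Averaging or a Rate Independent of Size

Claude

*Autonomous unpublished manuscript*

*Abstract—* **In plain gossip, two neighbours replace their values by their mean and remember nothing else. We ask how fast such exchanges can compute the average when their order is designed in advance, and answer this up to constant factors for grids of any fixed dimension $d\ge2$. On a grid of side $L$ with $n=L^d$ nodes, the best randomized gossip algorithm takes on the order of $nL^2\log\epsilon^{-1}$ exchanges to reach accuracy $\epsilon$. If $L$ is a power of two, the best order computes the average exactly in $\Theta(nL^2)$ exchanges. For every other $L$ it takes $\Theta(nL^2+\log\epsilon^{-1})$ exchanges, so its asymptotic rate per exchange does not deteriorate as the grid grows.**

**The same alternative, exact averaging or a constant asymptotic rate, holds with an initial cost of $O(n^3)$ exchanges on every graph that contains a certain fixed power of a Hamiltonian path. With high probability this includes random geometric graphs of radius at least $3\sqrt{\log n/n}$. The schedules are explicit and do not depend on the data. The constants in the bounds are very large.**

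## I. Introduction

Let $\mathcal G$ be a connected graph on $n\ge2$ nodes, each holding a real number. An *exchange* on the edge $\{i,j\}$ multiplies the vector of values by

$$W_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^T .$$

A *schedule* is a finite sequence of exchanges, chosen without looking at the values. Edges may repeat. We identify a schedule with the product $\Phi$ of its matrices. A *round* is a set of exchanges on a matching. The goal is to bring $\Phi$ close to $J=\mathbf 1\mathbf 1^T/n$.

Boyd, Ghosh, Prabhakar and Shah [BGPS04] raise the problem of finding the schedule whose periodic repetition converges fastest. They describe it as a hard combinatorial problem, and instead draw the edges independently from a distribution $P$. Their algorithm is governed by the spectral gap of $\overline W=\sum P_{ij}W_{ij}$, whose best value

$$\gamma_{\rm sdp}=\max_P\,\bigl(1-\lambda_2(\overline W)\bigr)$$

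is found by a semidefinite program. Reaching a small accuracy $\epsilon$ with probability $1-\epsilon$ then takes on the order of $\gamma_{\rm sdp}^{-1}\log\epsilon^{-1}$ exchanges. Taking traces shows that $\gamma_{\rm sdp}\le 1/(n-1)$ on every graph. On the planar grid, $\gamma_{\rm sdp}=\Theta(n^{-2})$.

Here we return to the problem of the order. Let $T_{\rm ord}(\epsilon)$ be the least length of a schedule with $\|\Phi-J\|\le\epsilon$ in the spectral norm. The best rate per exchange of a periodic order is

$$\gamma_{\rm ord}=\sup_{\Phi}\ \frac{-\log\rho(\Phi-J)}{\text{length}(\Phi)},$$

where $\rho$ is the spectral radius.

An exchange touches only two nodes, and repeated exchanges move mass diffusively. One might therefore expect $\gamma_{\rm ord}$ to be close to $\gamma_{\rm sdp}$. We show that on the grid $\{1,\dots,L\}^d$, for fixed $d\ge2$ and $\epsilon\le1/2$,

$$T_{\rm ord}(\epsilon)=\begin{cases}\Theta(nL^2)&\text{if $L$ is a power of two, even for }\epsilon=0,\\ \Theta(nL^2+\log\epsilon^{-1})&\text{otherwise.}\end{cases}$$

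Thus the cost of the network and the cost of accuracy add, whereas for randomized gossip they multiply. In the first case $\gamma_{\rm ord}=\infty$. In the second, $\gamma_{\rm ord}=\Theta(1)$, which in the plane exceeds $\gamma_{\rm sdp}$ by a factor of order $n^2$.

We obtain the same two conclusions about $\gamma_{\rm ord}$ for complete graphs and, with high probability, for random geometric graphs of radius at least $3\sqrt{\log n/n}$. They also hold on every connected network if nodes within a large but fixed number of hops may exchange.

### A. Related Work

Exact averaging on the hypercube, one coordinate at a time, is classical [Cyb89]. The closest work to ours is that of Shi, Li, Johansson and Johansson [SLJJ16]. They prove that on the complete graph plain gossip can finish in finite time exactly when $n$ is a power of two. The hypercube schedule gives each node $\log_2n$ different partners. We know of no earlier infinite family of bounded-degree graphs on which plain gossip finishes. Nor do we know of an earlier size-independent rate for general $n$, even on the complete graph.

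Periodic gossip is studied in [LMM+11]. Systematic and random orders of general orthogonal projections are compared in [GM24]. These works do not determine the best order when the period is unrestricted.

Richer updates make fast averaging easier. Exact averaging is possible with tuned weights [KG09], [TSB+23], or with stored past values [SH07]. Averaging along whole routes takes $O(n\log\epsilon^{-1})$ messages in geometric networks [BDTV08]. All our results concern the memoryless update $W_{ij}$, in exact arithmetic.

We borrow three ideas. The projection inequality in §II is Sen's noncommutative union bound [Sen12]. Producing a prescribed concentration from its binary digits by one-to-one mixing is standard in microfluidics [TUTA08], where fresh droplets are available and waste can be discarded. Our version in §IV works in place, on a number of nodes logarithmic in the number of digits. Finally, the overshoot in §IV is related to counterflow heat exchange.

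### B. Organization

§II gives bounds that hold on every graph. §III shows that grids of side $2^m$ can be averaged exactly. §IV constructs a short schedule that moves a prescribed amount of mass across a cut. §V combines these results to obtain the fastest orders.

## II. Limits on Any Order of Exchanges

At low accuracy, the semidefinite program determines the length of the best schedule up to a logarithmic factor. At high accuracy there is also an arithmetic obstruction, which is a quantitative form of the one in [SLJJ16].

**Theorem 1:** On every connected graph,

$$\frac1{4\gamma_{\rm sdp}}\le T_{\rm ord}(1/2)\le\left\lceil\frac{\log 4n}{\gamma_{\rm sdp}}\right\rceil. \tag{1}$$

If $n$ is not a power of two, then for every $\epsilon>0$,

$$T_{\rm ord}(\epsilon)\ge\log_2\frac1{n\epsilon},\qquad\text{and}\qquad \gamma_{\rm ord}\le\log2. \tag{2}$$

*Proof:* Let $\Phi=W_k\cdots W_1$ satisfy $\|\Phi-J\|\le1/2$, and put $\overline W=\frac1k\sum_tW_t$. Take a unit eigenvector $x\perp\mathbf 1$ for $\lambda_2(\overline W)$, and set $x_t=W_t\cdots W_1x$. Since $W_t$ is an orthogonal projection,

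$$\|x-x_t\|^2=\|(I-W_t)x\|^2+\|W_t(x-x_{t-1})\|^2\le x^T(I-W_t)x+\|x-x_{t-1}\|^2 .$$

Summing over $t$ gives

$$\tfrac14\le\|x-\Phi x\|^2\le k\bigl(1-\lambda_2(\overline W)\bigr)\le k\gamma_{\rm sdp}.$$

For the upper bound, draw $k$ edges independently from the optimal distribution. For $y\perp\mathbf 1$, one step gives $E\|Wy\|^2\le(1-\gamma_{\rm sdp})\|y\|^2$. Applying this to each column gives $E\|\Phi-J\|_F^2\le ne^{-k\gamma_{\rm sdp}}$, which proves (1).

For (2), the entries of a schedule of length $k$ are multiples of $2^{-k}$. If $n$ is not a power of two, then $|\Phi_{11}-1/n|\ge2^{-k}/n$. This proves the first claim. Applying it to $\Phi^t-J=(\Phi-J)^t$ and letting $t\to\infty$ gives $\rho(\Phi-J)\ge2^{-k}$. ■

On the grid of side $L$, consider the vector $x_v=v_1-(L+1)/2$. It is orthogonal to $\mathbf 1$, has $\|x\|^2=n(L^2-1)/12$, and satisfies $x^T(I-W_{ij})x\le1/2$ on every edge. Hence

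$$\gamma_{\rm sdp}\le\frac6{n(L^2-1)},\qquad T_{\rm ord}(1/2)\ge\frac{n(L^2-1)}{24}. \tag{3}$$

Some assumption on the graph is needed for a constant rate. On a path with $n\ge3$ nodes, start from an increasing vector with gaps $g_i=x_{i+1}-x_i$. An exchange on edge $i$ sets $g_i$ to zero and adds $g_i/2$ to each adjacent gap. The gaps stay nonnegative, and $\sum_ig_i\sin(\pi i/n)$ retains at least the fraction $\cos(\pi/n)$ of its value. So on the path $\gamma_{\rm ord}=O(n^{-2})$.

## III. Exact Averaging on Grids of Side $2^m$

For a set $S$ of nodes, let $J_S$ replace the values on $S$ by their mean and fix all other values. A schedule *$\eta$-averages* $S$ if it uses only edges inside $S$ and $\|\Phi-J_S\|\le\eta$. When $\eta=0$ it averages $S$ *exactly*. All these matrices are contractions, so errors add when factors in a product are replaced by approximations.

### A. Eight nodes

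**Lemma 1:** The $2\times4$ grid can be averaged exactly in 18 rounds, the last of which is a perfect matching.

*Proof:* Two rounds average the left and right $2\times2$ squares exactly. Constant vectors are fixed by every exchange. By linearity, it therefore remains to send to zero the vector that equals $32$ on the left square and $-32$ on the right.

We keep the state in the form

$$\begin{pmatrix}a_1&a_2&a_3&a_4\\-a_4&-a_3&-a_2&-a_1\end{pmatrix},$$

using the following rounds.

- $H_j$, for $j=1,2,3$, uses the top edge between columns $j,j+1$ and the bottom edge between columns $4-j,5-j$. It averages $a_j$ and $a_{j+1}$.
- $H_{13}$ performs $H_1$ and $H_3$ together.
- $Z$ uses the vertical edges in columns 1 and 4. It replaces $a_1$ by $(a_1-a_4)/2$ and $a_4$ by $(a_4-a_1)/2$.

| Rounds, in order | Top row afterwards |
|---|---|
| start | $(32,32,-32,-32)$ |
| $H_2$ | $(32,0,0,-32)$ |
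| $H_1$ | $(16,16,0,-32)$ |
| $Z$ | $(24,16,0,-24)$ |
| $H_{13}$ | $(20,20,-12,-12)$ |
| $H_2,\ H_{13}$ | $(12,12,-4,-4)$ |
| $H_2,\ H_{13}$ | $(8,8,0,0)$ |
| $H_2,\ H_{13}$ | $(6,6,2,2)$ |
| $H_2,\ H_{13}$ | $(5,5,3,3)$ |
| $Z$ | $(1,5,3,-1)$ |
| $H_3$ | $(1,5,1,1)$ |
| $H_2$ | $(1,3,3,1)$ |

After these 15 rounds every column sums to zero. One round on the four vertical edges finishes the schedule. ■

### B. Replacing nodes by squares

The $2\times4$ grid consists of two adjacent squares, just as an edge consists of two adjacent nodes. Lemma 1 can therefore be applied recursively.

**Lemma 2:** For $m\ge1$, the $2^m\times2^m$ grid can be averaged exactly in $2\cdot18^{m-1}$ rounds.

*Proof:* We first show by induction that the $2^j\times2^{j+1}$ grid can be averaged exactly in $18^j$ rounds. For $j=0$ it is a single edge.

The next such grid is a $2\times4$ array of squares of side $2^j$. Run Lemma 1 on this array, replacing each exchange by exact averaging of the two corresponding squares. The eight means evolve like the eight node values, so they end equal. The last round leaves every square constant. This completes the induction.

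The grid of side $2^m$ is a $2\times2$ array of squares of side $2^{m-1}$. Average its horizontal pairs and then its vertical pairs. ■

This gives exact averaging in $O(L^{4.17})$ rounds. To reach $O(L^2)$ rounds, and to treat other side lengths, we use Lemma 2 only as a base case.

## IV. Moving a Prescribed Mass Across a Cut

Suppose that two sets cover the network and that we can average each of them. After doing so, the state is a known vector, up to scaling and adding a constant. Only one scalar condition remains: the correct mass must cross a cut. Diffusion will move approximately this mass, and a small device will correct the error digit by digit.

### A. Writing a binary expansion

An *$r$-band* is the following subgraph of three consecutive grid rows. The first row is a path $p_0,p_1,\dots,p_{3r+1}$. The other two are paths $f_1,\dots,f_{3r}$ and $g_1,\dots,g_{3r}$. The vertical edges are $p_jf_j$ and $f_jg_j$. Put

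$$K_r=2^r+6r+16 .$$

**Lemma 3:** For each $r\ge1$ there is a multiple $z_r\in[0,1]$ of $2^{-K_r}$ with the following property. Start an $r$-band with value 1 at $p_0$ and 0 elsewhere. For every multiple $y$ of $2^{-K_r}$ in $[0,2^{-18}]$, some schedule of length $O(2^r)$ leaves the value $z_r+y$ at $p_0$.

*Proof:* The schedule has three stages.

*Loading.* Exchange on $p_0p_1,\ p_1p_2,\dots,p_{3r}p_{3r+1}$, in this order. For $j\le3r$, node $p_j$ now holds $2^{-j-1}$.

For $1\le i\le r$, let *cell $i$* consist of the nodes $f_j,g_j$ with $j\in\{3i-2,3i-1,3i\}$. Exchange on

$$p_{3i-1}f_{3i-1},\qquad f_{3i-2}f_{3i-1},\qquad p_{3i}f_{3i},$$

in this order. The three $f$-nodes of the cell now all hold $s_i=2^{-3i-2}$, and its $g$-nodes hold 0.

*Writing.* Number the columns of a cell 1, 2, 3. Let $u_1,u_2,u_3$ be the differences between the $f$-value and the $g$-value in these columns. We use two operations.

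- To *clear* a column, exchange on its edge $f_jg_j$. This sets its difference to zero.
- To *link* two adjacent columns, exchange on both horizontal edges between them in the cell. This averages their differences.

All three column sums equal $s_i$, so neither operation changes any column sum.

Let $T_i=6+2^{i-1}$, and choose bits $\sigma_{i,1},\dots,\sigma_{i,T_i}$. Clear columns 1 and 2. Then, for $t=1,\dots,T_i$, do the following.

1. Link columns 2 and 3, making $u_2=u_3=s_i2^{-t}$.
2. If $\sigma_{i,t}=0$, clear column 2.
3. Link columns 1 and 2, and clear column 2.
4. Repeat step 3 once.

Pass $t$ replaces $u_1$ by $(u_1+\sigma_{i,t}s_i2^{-t})/4$. At the end, $f_{3i-2}$ holds $(s_i+u_1)/2$, where

$$u_1=s_i\sum_{t=1}^{T_i}\sigma_{i,t}\,2^{\,t-2T_i-2}.$$

*Collecting.* Exchange on $f_{3i-2}p_{3i-2}$ for every $i$. The value at $p_{3i-2}$ is now $u_1/4$ plus a term independent of the bits. No other value in the first row depends on the bits of cell $i$.

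Next exchange on $p_{3r+1}p_{3r},\dots,p_1p_0$, in this order. For $j\le3r$, the value at $p_j$ enters the final value at $p_0$ with weight $2^{-j-1}$. That final value is therefore

$$z_r+\sum_{i=1}^r\sum_{t=1}^{T_i}\sigma_{i,t}\,2^{-(6i+5+2T_i-t)}, \tag{4}$$

where $z_r$ is the value obtained when all bits are zero.

Cell $i$ supplies the binary positions from $6i+11+2^{i-1}$ to $6i+16+2^i$. These intervals partition $\{18,\dots,K_r\}$. So the bits can be chosen to make the double sum in (4) equal to $y$.

When all bits are zero, the values entering the collecting stage are multiples of $2^{-3r-3}$. That stage takes $3r+2$ rounds. Hence $z_r$ is a multiple of $2^{-6r-5}$, and so of $2^{-K_r}$. The total length is $O(r+\sum_iT_i)=O(2^r)$. ■

### B. Approximate averaging of boxes

Write $[b]=\{1,\dots,b\}$. A *box* is a grid $[b_1]\times\dots\times[b_d]$. The following estimate is standard.

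**Lemma 4:** For $0<\delta<1$, a box with all sides at most $b$ can be $\delta$-averaged in $2d\lceil b^2\log(d/\delta)\rceil$ rounds.

*Proof:* Take a path with between 2 and $b$ nodes. Let $M$ and $M'$ be the rounds on its odd and even edges. For $x\perp\mathbf 1$, put $y=Mx$. The differences of $y$ across odd edges vanish, so

$$\|y\|^2-\|M'y\|^2=\tfrac12\sum_i(y_{i+1}-y_i)^2\ge\frac2{b^2}\|y\|^2 .$$

Here we used that the Laplacian gap of the path is at least $4\sin^2(\pi/2b)\ge4/b^2$. Thus $(M'M)^t$ averages the path with error at most $e^{-t/b^2}$. Apply it, with error $\delta/d$, to all lines in each coordinate direction in turn. ■

### C. Balancing a cut

Fix $w=2^{30}$. The next two lemmas use the following setting.

- A node set $V$ contains, as a subgraph, a box $Q=[b_1]\times\dots\times[b_d]$ with $d\ge2$ and $b_1,b_2\ge w$. Its longest side is $b$, and $|V\setminus Q|\le|Q|/w$.
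- $A=\{v\in Q:v_1\le a\}$, where $a$ is an integer with $1/2\le a/b_1\le3/4$.
- The integer $r\ge1$ satisfies $3r+1\le a$.

Let $x$ be the indicator vector of $V\setminus A$. The mass of $J_Vx$ on $A$ is

$$\tau=|A|\,|V\setminus A|/|V| .$$

**Lemma 5:** Let $R=10d\lceil b^2\log(2500d)\rceil$. There is a schedule $\Psi$ inside $Q$, consisting of at most $R$ rounds followed by $O(2^r)$ exchanges, such that

$$\Bigl|\sum_{v\in A}(\Psi x)_v-\tau\Bigr|\le2^{-2^r}. \tag{5}$$

If $\tau$ is an integer and $2^r\ge R$, the left side is zero.

*Proof:* Put $q=2^{17}$, $\alpha=a/b_1$ and $\beta=1-\alpha$. Choose $h\in\{3q,3q+1\}$ so that $b_2-h$ is even, and let $U=\{v\in Q:v_2>h\}$. Then

$$|V\setminus U|\le(3q+2)|Q|/w\le|Q|/2048\le|U|/500. \tag{6}$$

Place $q$ disjoint $r$-bands in $Q\setminus U$, using the first $3q$ rows of one coordinate plane. In each band, $p_j$ has first coordinate $a+1-j$. Thus $p_0$ is the only node of the band outside $A$, and $x$ gives the band the initial state of Lemma 3.

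*Overshoot.* Split $U$ along the second coordinate into equal boxes $U_1,U_2$. Set $A_i=U_i\cap A$ and $B_i=U_i\setminus A$. The mean of $x$ on $U$ is $\beta$. Suppose that five boxes are averaged exactly, as in the table below. The entries are the values minus $\beta$.

| Box averaged | $A_1$ | $A_2$ | $B_1$ | $B_2$ |
|---|---|---|---|---|
| start | $-\beta$ | $-\beta$ | $\alpha$ | $\alpha$ |
| $U_1$ | $0$ | $-\beta$ | $0$ | $\alpha$ |
| $A_1\cup A_2$ | $-\beta/2$ | $-\beta/2$ | $0$ | $\alpha$ |
| $U_2$ | $-\beta/2$ | $\alpha\beta/2$ | $0$ | $\alpha\beta/2$ |
| $B_1\cup B_2$ | $-\beta/2$ | $\alpha\beta/2$ | $\alpha\beta/4$ | $\alpha\beta/4$ |
| $U_1$ | $\xi$ | $\alpha\beta/2$ | $\xi$ | $\alpha\beta/4$ |

Here $\xi=\alpha\beta^2/4-\alpha\beta/2$. Each $A_i$ has $\alpha|U|/2$ nodes, and $\alpha\beta\ge3/16$. The resulting mass on $A\cap U$ is therefore

$$\alpha\beta|U|+\frac{(\alpha\beta)^2}{8}|U|\ \ge\ \alpha\beta|U|+\frac{|U|}{228}.$$

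Now carry out these five steps by Lemma 4, with $\delta=1/2500$. This takes at most $R$ rounds. The error on $U$ has Euclidean norm at most $5\delta\sqrt{|U|}$, so it changes the mass on $A\cap U$ by at most $|U|/500$. By (6), the mass reached is at least

$$\alpha\beta|U|+\frac{|U|}{500}\ \ge\ \alpha\beta|U|+|V\setminus U|\ \ge\ \alpha|V\setminus A|\ \ge\ \tau .$$

*Stopping.* Let $\theta=\tau-q(1-z_r)$. Since $\tau\ge\alpha\beta|Q|>q$, we have $0<\theta\le\tau$. Perform the exchanges of the above schedule one at a time, and stop as soon as the mass $F$ on $A\cap U$ is at least $\theta$. All values lie in $[0,1]$, so one exchange changes $F$ by at most $1/2$. Hence

$$e=F-\theta\in[0,1/2).$$

*Correction.* Round $e$ down to a multiple $e'$ of $2^{-K_r}$. Since $q2^{-18}=1/2$, we can write $e'=y_1+\dots+y_q$, where each $y_j$ is a multiple of $2^{-K_r}$ in $[0,2^{-18}]$.

The bands are still in their initial state. Apply Lemma 3 to band $j$ with target $y_j$. By conservation of mass, this moves $1-z_r-y_j$ into $A$. The total mass on $A$ becomes

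$$F+q(1-z_r)-e'=\tau+(e-e'),$$

which proves (5).

Finally, $F$ is a multiple of $2^{-R}$, because each round at most doubles a common denominator. If $\tau$ is an integer and $2^r\ge R$, then $F$, $\tau$ and $z_r$ are all multiples of $2^{-K_r}$. In that case $e=e'$. ■

**Lemma 6:** In the same setting, let $V\setminus A\subseteq B\subseteq V$. Suppose that each of $A$ and $B$ can be $\eta$-averaged in $k$ exchanges. Then $V$ can be $(4\eta+2^{-2^r})$-averaged in

$$4k+O(|V|b^2+2^r)$$

exchanges, where the constant depends only on $d$.

*Proof:* It suffices to show that $\Omega=J_BJ_A\Psi J_AJ_B$ satisfies $\|\Omega-J_V\|\le2^{-2^r}$. We work with vectors on $V$. Both matrices fix constants, so take $y\perp\mathbf 1$ with $\|y\|\le1$.

The vector $J_AJ_By$ has sum zero and is constant on each of $A$ and $V\setminus A$. It thus equals $c\tilde x$, where $\tilde x=x-J_Vx$. Since $\|\tilde x\|^2=\tau\ge1$, we have $|c|\le1$.

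By Lemma 5, the mass $\mu$ of $\Psi\tilde x$ on $A$ satisfies $|\mu|\le2^{-2^r}$. After $J_A$ and then $J_B$ are applied, every entry outside $B$ equals $\mu/|A|$. The total sum is zero, so the common entry on $B$ has absolute value at most $|\mu|/|B|$. Hence

$$\|\Omega y\|^2\le\mu^2\bigl(1/|A|+1/|B|\bigr)\le\mu^2 . \qquad ■$$

## V. Fastest Orders

### A. Grids

**Theorem 2:** Fix $d\ge2$, and let $\mathcal G$ be the grid $[L]^d$, with $L\ge2$ and $n=L^d$.

(i) If $L$ is a power of two, then $\mathcal G$ can be averaged exactly in $O(L^2)$ rounds, and

$$T_{\rm ord}(\epsilon)=\Theta(nL^2)\qquad\text{for }0\le\epsilon\le1/2 .$$

(ii) Otherwise $\gamma_{\rm ord}=\Theta(1)$, and

$$T_{\rm ord}(\epsilon)=\Theta(nL^2+\log\epsilon^{-1})\qquad\text{for }0<\epsilon\le1/2 .$$

The implied constants depend only on $d$.

*Proof:* The lower bounds on $T_{\rm ord}$ and the upper bound on $\gamma_{\rm ord}$ follow from (2) and (3). It remains to construct the schedules.

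*Part (i).* Let $a$ and $c$ be powers of two with $w\le c\le a$. Apply Lemma 5 with

$$V=Q=[2a]\times[c],\qquad 2^r=2^{10}a^2 .$$

Then $3r+1=31+6\log_2a\le a$. Also $R\le180(2a)^2\le2^r$, and $\tau=|V|/4$ is an integer. So the balancing is exact. By linearity we obtain the following statement.

(∗) There is a schedule of $O(a^2)$ rounds that equalizes the sums on the two halves of $[2a]\times[c]$, whenever each half starts out constant.

Let $S(L)$ be the number of rounds needed to average $[L]^2$ exactly. By Lemma 2, $S(L)$ is finite for every power of two $L$. For $L\ge w$, average $[2L]^2$ as follows.

1. Average its four quadrants in parallel.
2. Apply (∗) to the top pair and to the bottom pair of quadrants, and average the quadrants again. The top and bottom halves are now constant.
3. Apply (∗) to the left pair and to the right pair, and average the quadrants once more.

Every node now holds the average, and

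$$S(2L)\le3S(L)+O(L^2).$$

Since $3<4$, this gives $S(L)=O(L^2)$.

In dimension $d$, average all planes spanned by directions 1 and 2 in parallel, then those spanned by directions 2 and 3, and so on. The product is $J$. A round contains at most $n/2$ exchanges, which proves (i).

*Part (ii).* Put $N=nL^2$. We claim that some schedule of length $O(N)$ satisfies

$$\|\Phi-J\|\le2^{-N}. \tag{7}$$

This gives $\gamma_{\rm ord}=\Omega(1)$. Repeating the schedule $\lceil N^{-1}\log_2\epsilon^{-1}\rceil$ times gives $T_{\rm ord}(\epsilon)=O(N+\log\epsilon^{-1})$.

One pass through all edges of a connected graph has $\|\Phi-J\|<1$, since a vector whose norm is preserved must be fixed by every exchange. Finitely many values of $L$ can thus be absorbed into the constant, and we assume that $L$ is large.

Choose the power of two $\ell_0$ with $2\ell_0\le L<4\ell_0$, and set

$$\ell_1=\begin{cases}3\ell_0/2,&L<3\ell_0,\\2\ell_0,&L\ge3\ell_0.\end{cases} \tag{8}$$

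Both $\ell_0/\ell_1$ and $\ell_1/L$ lie in $[1/2,3/4]$, and $L<2\ell_1$. Take $r=\lceil\log_2(N+4d)\rceil$. For large $L$ we have $\ell_0\ge\max(w,3r+1)$.

By (i), the box $[\ell_0]^d$ can be averaged exactly in $O(N)$ exchanges. Lengthen its sides one at a time, each from $\ell_0$ to $\ell_1$ and then from $\ell_1$ to $L$. At every step the new box is covered by two copies $A,B$ of the previous box, one at each end. So Lemma 6 applies.

There are $2d$ steps. The final schedule therefore has length $O(N)$ and error at most $4^{2d}2^{-2^r}\le2^{-N}$. This proves (7). ■

### B. Other networks

A band has only three rows, however many digits it writes. The construction therefore fits inside a strip of constant width, and this carries it well beyond grids.

**Theorem 3:** There is an absolute constant $\kappa$ with the following property. Suppose the nodes of $\mathcal G$ can be numbered $1,\dots,n$ so that distinct nodes are adjacent whenever their numbers differ by at most $\kappa$.

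(i) If $n$ is a power of two, then $T_{\rm ord}(0)=O(n^3)$.

(ii) Otherwise $\gamma_{\rm ord}=\Theta(1)$, and $T_{\rm ord}(\epsilon)=O(n^3+\log\epsilon^{-1})$ for $0<\epsilon\le1/2$.

The implied constants are absolute.

*Proof:* Take $\kappa=w^2$. Any $w\ell$ consecutively numbered nodes contain a spanning copy of the strip $[\ell]\times[w]$, obtained by filling one column of $w$ nodes at a time.

For a power of two $a\ge w$, let $S'(a)$ be the number of rounds needed to average $[a]\times[w]$ exactly. Lemma 2 shows that $S'(w)$ is finite. To average $[2a]\times[w]$, average its halves, apply (∗), and average its halves again. Hence

$$S'(2a)\le2S'(a)+O(a^2),$$

and so $S'(a)=O(a^2)$. This proves (i) for $n\ge w^2$. For smaller $n$ the graph is complete, and the hypercube schedule applies.

For (ii), we may again assume that $n$ is large. Put $L=\lfloor n/w\rfloor$, and define $\ell_0,\ell_1$ as in (8). Take $r=\lceil\log_2(n^3+3)\rceil$, so that $\ell_0\ge\max(w,3r+1)$.

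The strip $[\ell_0]\times[w]$ can be averaged exactly. By Lemma 6, the strip $[\ell_1]\times[w]$ can be $2^{-2^r}$-averaged in $O(n^3)$ exchanges.

Apply Lemma 6 a second time, with $V$ the whole node set. Let $Q$ be the strip on the first $wL$ nodes, let $A$ be the first $w\ell_1$ nodes, and let $B$ be the last $w\ell_1$ nodes. Then $|V\setminus Q|<w\le|Q|/w$. Also $A\cup B=V$, because $L<2\ell_1$.

The resulting schedule has length $O(n^3)$ and error at most $5\cdot2^{-2^r}\le2^{-n^3}$. Repeating it and using (2) completes the proof. ■

**Corollary 1:** The conclusions of Theorem 3 hold for

(a) every complete graph;

(b) the graph obtained from any connected network by joining all nodes within $3\kappa$ hops of each other;

(c) with probability tending to one as $n\to\infty$, the random geometric graph on $n$ independent uniform points of the unit square, with connection radius at least $3\sqrt{\log n/n}$.

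*Proof:* Part (a) is immediate. The nodes of any connected graph can be ordered so that consecutive nodes are at distance at most three [Kar68]. This gives (b).

For (c), let $s=3\sqrt{\log n/n}$, and divide the unit square into $\lceil\sqrt5/s\rceil^2$ equal square tiles. Two points in the same tile, or in tiles sharing a side, are adjacent. The number of points in a tile is binomial with mean $(9/5-o(1))\log n$. It is therefore less than $\kappa$ with probability at most $n^{-9/5+o(1)}$.

By a union bound, every tile contains at least $\kappa$ points with probability tending to one. Number the points tile by tile along a snake path through the tiles. Two points whose numbers differ by at most $\kappa$ then lie in the same tile or in consecutive tiles. ■

## VI. Conclusion

At constant accuracy, the semidefinite program of [BGPS04] gives the length of the best schedule on every graph, within a logarithmic factor. At high accuracy the best order can be far faster than the best random one. On grids of fixed dimension at least two we have determined its length at every accuracy $\epsilon\le1/2$, up to constants. On the networks of Theorem 3 we have determined its asymptotic rate, up to constants. In both cases plain gossip finishes exactly when $n$ is a power of two, and otherwise gains a constant number of bits per exchange in the long run.

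Apart from those in Lemmas 1 and 2, our constants are far too large for practical use. We also do not claim that the term $n^3$ in Theorem 3 is optimal for each graph it covers. It remains open to characterize the graphs on which $T_{\rm ord}(\epsilon)=O(\gamma_{\rm sdp}^{-1}+\log\epsilon^{-1})$.
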